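# EXPONENTIAL BOUNDS FOR COMPLEMENTARY FACETS WITH APPLICATION TO THE INTERSECTION PROPERTY OF MATHEMATICAL PROGRAMS WITH EQUILIBRIUM CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many biactive complementarity constraints a program in $n$ variables can have at a point where the intersection property of Flegel, Kanzow and Outrata holds. We count only *essential* constraints: both linearized inequalities are irredundant, and both branches occur near every linearized feasible direction in which the constraint stays biactive. We prove that there are at most $O(2.599^n)$ of them, and we construct programs with linear constraint functions that satisfy the Guignard constraint qualification and have at least $(1+\sqrt2)^{n-o(n)}$. The exact base remains open. Both bounds come from studying pairs of facets that partition the vertex set of a polytope. For simplicial $r$-polytopes with $2r$ vertices, we show that the largest number of such pairs has the same exponential growth rate as the largest number of Nash equilibria of a nondegenerate $r\times r$ bimatrix game. In particular, for $r\ge157$ the cross-polytope is not extremal in this problem, which goes back to von Stengel.

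**Key Words.** mathematical programs with equilibrium constraints, intersection property, Guignard constraint qualification, biactive set, complementary facets, bimatrix games.

## 1 Introduction

Much of the difficulty of *mathematical programs with equilibrium constraints*, or *MPECs*, comes from complementarity constraints in which both functions vanish, cf. [10, 15]. When such *biactive* constraints are present, a local minimizer need not be strongly stationary even if all data are linear. Flegel, Kanzow and Outrata [5] identified the missing condition and called it the *intersection property*. Together with their MPEC variant of the Guignard constraint qualification (CQ), it is equivalent to the standard Guignard CQ. The two conditions are therefore exactly what is needed for strong stationarity to be a necessary condition for every smooth objective.

The sufficient conditions for the intersection property given in [5], which build on [13], are linear independence conditions. We refer to [3, 12] for later criteria for strong stationarity. In $n$ variables, the conditions of [5] admit at most $n$ biactive constraints whose two linearized inequalities can each be satisfied strictly. This suggests the following question: *how many biactive constraints does the intersection property itself admit?*

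The count can be inflated by repeating constraints, or by disguising ordinary inequalities as complementarity constraints. We therefore count only *essential* constraints. These have irredundant linearized inequalities, and both of their branches occur near every point of the linearized feasible set at which they are biactive (Definition 4.1). Under the usual linear independence condition, every biactive constraint is essential. Without the intersection property, four variables already allow arbitrarily many essential constraints. With it, we show that their largest number $\kappa(n)$ is finite and satisfies

$$(1+\sqrt2)^{\,n-o(n)}\;\le\;\kappa(n)\;=\;O\!\left(\frac{(3\sqrt3/2)^n}{\sqrt n}\right).\tag{1}$$

Behind (1) is a problem about polytopes. Call two facets *complementary* if every vertex lies on exactly one of them. Two special cases have been studied before.

The first concerns 2-level polytopes, where the vertices outside each facet lie on one parallel hyperplane. In dimension $r$ these polytopes have at most $2^r$ facets [6].

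The second concerns simplicial $r$-polytopes with $2r$ vertices. The question of how many complementary pairs they can have was raised, in polar form, by von Stengel [17]. See also Bremner and Klee [4], and Leroux and Rademacher [9], who treat random polytopes. The cross-polytope has $2^{r-1}$ pairs and, to our knowledge, no example with more was known. McMullen's upper bound theorem [11] applies to this case, but its bound tends to infinity with the number of vertices.

We go beyond these results in both directions. We prove that McMullen's bound for $2r$ vertices limits the number of facets having a complementary facet in *every* $r$-polytope, however many vertices it has. We also transfer the equilibria of an arbitrary nondegenerate bimatrix game, which are described by two different polytopes, to a single simplicial polytope without loss in the exponential rate. It follows that the cross-polytope is exponentially far from extremal.

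We do not close the gap in (1). The same two bases occur in the bounds of von Stengel [17] and Keiding [8] for bimatrix games. Our construction shows that lowering the base of the upper bound in (1) would also lower the base of Keiding's bound.

Section 2 collects the facts on polytopes and games that we need. Section 3 contains the upper bound and the construction for complementary facets. In Section 4 we apply both to MPECs and obtain (1). Section 5 lists some open questions.

Throughout, $e$ is a vector of ones, and inequalities between vectors are meant componentwise. For a matrix $U$ and a set $J$ of column indices, $U_J$ is the corresponding submatrix and $J^c$ is the set of remaining indices. The convex hull, linear hull and polar cone of a set $S$ are written $\operatorname{conv}S$, $\operatorname{span}S$ and $S^\circ$.

## 2 Preliminaries

An *$r$-polytope* is a convex polytope of dimension $r\ge1$. It is *simplicial* if every facet has exactly $r$ vertices.

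**Definition 2.1** *An unordered pair of facets of a polytope is* complementary *if every vertex of the polytope lies on exactly one of the two facets. We denote by $\sigma(r)$ the largest number of complementary pairs of a simplicial $r$-polytope with $2r$ vertices.*

A facet belongs to at most one complementary pair. Up to projective transformations, the polytopes having such a pair are the prismatoids of [14].

A segment has one complementary pair. Passing to a bipyramid turns every complementary pair into two, because the two new vertices can be distributed between the two facets in two ways. Hence

$$\sigma(1)=1,\qquad \sigma(r+1)\ge2\sigma(r).\tag{2}$$

Iterated bipyramids over a segment are the cross-polytopes, with $2^{r-1}$ pairs.

Our upper bounds will involve the nondecreasing function

$$\Phi(r):=\binom{r+\lfloor r/2\rfloor}{r}+\binom{r+\lfloor (r-1)/2\rfloor}{r}.\tag{3}$$

By [11], this is the largest number of facets of an $r$-polytope with $2r$ vertices, although our proofs do not use this fact. We have $\Phi(r)=2^r$ for $r=1,2,3$, and Stirling's formula gives

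$$\Phi(r)=O\big((3\sqrt3/2)^r/\sqrt r\big).\tag{4}$$

Next, consider a bimatrix game with payoff matrices $A,B\in\mathbb R^{k\times k}$. A *mixed strategy* is a probability vector in $\mathbb R^k$. The *best responses* to a mixed strategy $\xi$ of the first player are the indices of the largest components of $B^T\xi$. The best responses to a mixed strategy $\eta$ of the second player are those of $A\eta$. The pair $(\xi,\eta)$ is an *equilibrium* if each strategy is supported on best responses to the other. The game is *nondegenerate* if no mixed strategy has more best responses than positive components.

Let $\nu(k)$ be the largest number of equilibria of a nondegenerate $k\times k$ game, and put

$$\rho:=\sup_{k\ge1}\,(\nu(k)+1)^{1/k}.\tag{5}$$

The following result is due to von Stengel [17].

**Theorem 2.2** *We have $\nu(6)\ge75$. Moreover, there is a constant $C>0$ such that $\nu(k)\ge C(1+\sqrt2)^k/\sqrt k$ for all even $k$. In particular, $\rho\ge1+\sqrt2$.*

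The next two lemmas express the known correspondence between games and pairs of polytopes, cf. [17]. We prove them in the form needed below.

**Lemma 2.3** *For every $k$ there are matrices $U,V\in\mathbb R^{k\times2k}$ and a family $\mathcal J$ of $\nu(k)+1$ subsets of $\{1,\dots,2k\}$, each of size $k$, such that for all $J\in\mathcal J$ the matrices $U_J$ and $V_{J^c}$ are nonsingular and*

$$U_J^{-1}e>0,\qquad V_{J^c}^{-1}e>0.\tag{6}$$

**Proof.** Take a nondegenerate game $(A,B)$. After adding a constant, all payoffs are positive. Put $U:=(B^T\ \ I)$ and $V:=(I\ \ A)$.

By nondegeneracy, every nonnegative solution of $Ux=e$ has at least $k$ positive components. If it has exactly $k$, the corresponding columns are linearly independent. Otherwise, moving along a linear dependence would give a nonnegative solution with smaller support. The same holds for $Vy=e$.

Given an equilibrium, rescale $\xi$ and $\eta$ so that the largest components of $B^T\xi$ and $A\eta$ equal $1$. Then

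$$x:=(\xi,\ e-B^T\xi),\qquad y:=(e-A\eta,\ \eta)$$

are nonnegative solutions of $Ux=e$ and $Vy=e$ with disjoint supports. One further such pair is obtained from $\xi=\eta=0$. In each case the support $J$ of $x$ has size $k$, the support of $y$ is $J^c$, and (6) holds.

Since $J$ determines $(x,y)$, these sets are distinct. In particular, $\nu(k)$ is finite, and a game attaining it gives the assertion. □

**Lemma 2.4** *For every $r$ we have $2\sigma(r)\le\nu(r)+1$.*

**Proof.** Take a polytope attaining $\sigma(r)$. Let $W\subseteq\mathbb R^{2r}$ consist of the vectors of values that affine functions take at its vertices. Then $\dim W=r+1$. Since the polytope is simplicial, a nonzero nonnegative element of $W$ has at most $r$ zero components.

Each of the $2\sigma(r)$ ordered complementary pairs is represented by nonnegative vectors $p,q\in W$ with complementary supports of size $r$. These vectors are unique up to positive factors. After renumbering and positively rescaling the coordinates, one pair is $p^0=(0,e)$, $q^0=(e,0)$.

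The first $r$ vertices are affinely independent. Thus the projection of $W$ onto the first $r$ coordinates is surjective, with kernel $\mathbb Rp^0$. The same holds for the last $r$ coordinates and $q^0$. Hence there are matrices $A,B$ with

$$W=\{(\xi,\ \theta e-B^T\xi)\mid \xi\in\mathbb R^r,\ \theta\in\mathbb R\}=\{(\theta e-A\eta,\ \eta)\mid\eta\in\mathbb R^r,\ \theta\in\mathbb R\}.$$

For a mixed strategy $\xi$, take $\theta$ to be the largest component of $B^T\xi$. The bound on the number of zeros shows that $\xi$ has no more best responses than positive components. The same applies to $\eta$, so the game $(A,B)$ is nondegenerate.

For every ordered pair $(p,q)$ other than $(p^0,q^0)$, the first half $\xi$ of $p$ and the second half $\eta$ of $q$ are nonzero. After normalization they form an equilibrium. The supports of $\xi$ and $\eta$ determine those of $p$ and $q$, so these $2\sigma(r)-1$ equilibria are distinct. □

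## 3 Complementary Facets

We begin with the upper bound. It is stated for an arbitrary set $L$, so that it applies both to the vertices of a polytope and to the linearized feasible set of an MPEC.

The proof divides the functionals into two classes according to a generic ordering. This idea comes from the proofs of the upper bound theorem in [11, 16]. We then use the familiar triangular criterion for linear independence; see [1] for a linear algebra proof of the upper bound theorem. What makes the bound independent of the number of vertices is that each polynomial is evaluated at the *partners* of the functionals.

**Theorem 3.1** *Let $E$ be a real vector space of dimension $r+1\ge2$, and let $L\subseteq E$. Let $a_i,b_i$, $i=1,\dots,l$, be $2l$ pairwise linearly independent linear functionals on $E$. Suppose that, for each $i$,*

*(a) $a_i(v)\ge0$, $b_i(v)\ge0$ and $a_i(v)b_i(v)=0$ for all $v\in L$;*

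*(b) the set $\{v\in L\mid b_i(v)>0\}$ spans $\ker a_i$, and the set $\{v\in L\mid a_i(v)>0\}$ spans $\ker b_i$.*

*Then $2l\le\Phi(r)$.*

**Proof.** Let $\mathcal A$ be the set of all $2l$ functionals. For $a\in\mathcal A$, write $\bar a$ for the other member of its pair.

By (b), each functional is positive at some point of $L$. Summing such points and using (a), we find $c\in E$ at which all functionals are positive. We rescale them so that $a(c)=1$ for all $a\in\mathcal A$. They remain distinct, so we can choose $w\in E$ such that the numbers $a(w)$, $a\in\mathcal A$, are distinct.

Fix $a\in\mathcal A$. The vector $w-a(w)c$ lies in the $r$-dimensional space $\ker a$. By (b), it has a representation

$$w-a(w)c=\sum_{j=1}^r\lambda^a_jv^a_j\qquad\text{with}\quad v^a_j\in L,\quad\bar a(v^a_j)>0.\tag{7}$$

Applying another functional $a'\in\mathcal A$ gives

$$a'(w)-a(w)=\sum_{j=1}^r\lambda^a_j\,a'(v^a_j).$$

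All numbers $a'(v_j^a)$ are nonnegative, and $a'(v_j^a)>0$ forces $\overline{a'}(v_j^a)=0$ by (a). Consequently,

$$a'(w)>a(w)\ \Longrightarrow\ \overline{a'}(v^a_j)=0\ \text{ for some $j$ with }\lambda^a_j>0,\tag{8}$$

$$a'(w)<a(w)\ \Longrightarrow\ \overline{a'}(v^a_j)=0\ \text{ for some $j$ with }\lambda^a_j<0.\tag{9}$$

Put $k_+:=\lfloor r/2\rfloor$ and $k_-:=r-k_+-1=\lfloor(r-1)/2\rfloor$. Let $k_a$ be the number of positive coefficients in (7), and let $\mathcal A_+:=\{a\in\mathcal A\mid k_a\le k_+\}$. For $a\in\mathcal A_+$, define a homogeneous polynomial of degree $k_+$ on the dual space $E^*$ by

$$\pi_a(\zeta):=\zeta(c)^{\,k_+-k_a}\prod_{j:\ \lambda^a_j>0}\zeta(v^a_j).$$

By (7) we have $\pi_a(\bar a)>0$. By (8) we have $\pi_a(\overline{a'})=0$ whenever $a'(w)>a(w)$. If $\mathcal A_+$ is ordered by the values at $w$, the matrix $\big(\pi_a(\overline{a'})\big)_{a,a'\in\mathcal A_+}$ is therefore triangular with nonzero diagonal.

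Hence the polynomials $\pi_a$ are linearly independent. Counting the monomials of degree $k_+$ in $r+1$ variables gives

$$|\mathcal A_+|\le\binom{r+k_+}{r}.$$

For $a\notin\mathcal A_+$, at most $k_-$ coefficients in (7) are negative. We repeat the argument in degree $k_-$, taking the product over the negative coefficients and using (9). This gives

$$|\mathcal A\setminus\mathcal A_+|\le\binom{r+k_-}{r}.$$

The two bounds add up to $\Phi(r)$. □

**Corollary 3.2** *Every $r$-polytope has at most $\Phi(r)/2$ complementary pairs of facets, regardless of its number of vertices.*

**Proof.** Place the polytope in the hyperplane $\mathbb R^r\times\{1\}$ of $E=\mathbb R^{r+1}$. Apply Theorem 3.1 to its vertex set $L$ and to the nonnegative linear functionals defining the paired facets. □

We now turn to lower bounds. Lemma 2.4 produces a game from a polytope, and we want to reverse this step. The obstacle is that the matrices $U$ and $V$ in Lemma 2.3 are unrelated, whereas a single polytope is described by a single system.

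We overcome this by placing many copies of $U$ and $V$ on adjacent diagonals of one block matrix. With a rapidly decreasing right hand side, the system behaves like a product of copies of $U$. With a rapidly increasing one, it behaves like a product of copies of $V$. Each regime on its own is in the spirit of the deformed products of [2, 7]. Here both regimes use the same variables, and the cost is only one extra block.

**Theorem 3.3** *For all integers $k,N\ge1$,*

$$\sigma\big(k(N+1)+1\big)\ \ge\ (\nu(k)+1)^N.\tag{10}$$

**Proof.** Let $U,V,\mathcal J$ be as in Lemma 2.3, and put $r:=k(N+1)+1$. Consider the $2r$ real variables

$$x^1,\dots,x^N\in\mathbb R^{2k},\qquad u,v\in\mathbb R^k,\qquad s,t\in\mathbb R.$$

For $\varepsilon>0$, let $W\subseteq\mathbb R^{2r}$ be the solution space of the system

$$\begin{aligned}
u+Vx^1&=(s+\varepsilon^Nt)\,e,\\
Ux^j+Vx^{j+1}&=(\varepsilon^js+\varepsilon^{N-j}t)\,e,\qquad j=1,\dots,N-1,\\
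Ux^N+v&=(\varepsilon^Ns+t)\,e.
\end{aligned}\tag{11}$$

Fix $\mathbf J=(J_1,\dots,J_N)\in\mathcal J^N$. The columns belonging to $u,x^1_{J_1},\dots,x^N_{J_N}$ form a block triangular matrix with nonsingular diagonal blocks $I,U_{J_1},\dots,U_{J_N}$. Thus the $r-1$ equations (11) are independent, and $\dim W=r+1$.

We first impose the $r$ conditions

$$t=0,\qquad v=0,\qquad x^j_{J_j^c}=0\quad(j=1,\dots,N).\tag{12}$$

Then $s$ determines $x^N,\dots,x^1,u$ successively. So the elements of $W$ satisfying (12) form a line. Let $p(\mathbf J)$ be its element with $s=1$. In terms of $\tilde x^j:=\varepsilon^{-j}x^j$ and $\tilde x^{N+1}:=0$, it is given by

$$\tilde x^j_{J_j}=U_{J_j}^{-1}\big(e-\varepsilon V\tilde x^{j+1}\big)\quad(j=N,\dots,1),\qquad u=e-\varepsilon V\tilde x^1.$$

As $\varepsilon\searrow0$, these vectors converge to $U_{J_j}^{-1}e>0$ and to $e$, respectively. For small $\varepsilon$, every component of $p(\mathbf J)$ not listed in (12) is therefore positive.

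Next we impose, instead of (12), the $r$ complementary conditions

$$s=0,\qquad u=0,\qquad x^j_{J_j}=0\quad(j=1,\dots,N).\tag{13}$$

Now $t$ determines $x^1,\dots,x^N,v$ successively, and we again obtain a line. Let $q(\mathbf J)$ be its element with $t=1$. In terms of $\hat x^j:=\varepsilon^{-(N+1-j)}x^j$ and $\hat x^0:=0$, it is given by

$$\hat x^j_{J_j^c}=V_{J_j^c}^{-1}\big(e-\varepsilon U\hat x^{j-1}\big)\quad(j=1,\dots,N),\qquad v=e-\varepsilon U\hat x^N.$$

By (6), every component of $q(\mathbf J)$ not listed in (13) is positive for small $\varepsilon$. We fix one $\varepsilon$ that works for all of the finitely many $\mathbf J$.

It remains to pass from $W$ to a polytope. Choose $M\in\mathbb R^{2r\times(r+1)}$ with range $W$, and denote its rows by $m_1^T,\dots,m_{2r}^T$. Since $W$ contains the positive vector $p(\mathbf J)+q(\mathbf J)$, there is a vector $c$ with $Mc>0$. The $2r$ points

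$$y_i:=\frac{m_i}{c^Tm_i}$$

lie in the $r$-dimensional affine space $\{y\mid c^Ty=1\}$.

Write $p(\mathbf J)=Ma$. Since (12) cuts a line out of $W$, the $r$ rows of $M$ indexed by (12) are linearly independent. The vector $a$ is orthogonal to them and has positive inner product with all other rows. Thus the $r$ points $y_i$ indexed by (12) are affinely independent, and the other $r$ points lie strictly on one side of their affine hull. Using $q(\mathbf J)$, we obtain the same statement with the two sets of points interchanged.

These finitely many properties persist under small perturbations. We may therefore move the points into general position within the affine space. Their convex hull is then a simplicial $r$-polytope, and each $\mathbf J$ splits the points into the vertex sets of two facets. In particular, all $2r$ points are vertices.

Finally, $\mathbf J$ can be read off from that facet of its pair which contains the vertex indexed by $t$. Hence we have found $|\mathcal J|^N$ distinct complementary pairs. □

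This determines the growth rate of $\sigma$ in terms of the constant (5).

**Theorem 3.4** *The following statements hold.*

*(a) $\displaystyle\lim_{r\to\infty}\sigma(r)^{1/r}=\lim_{r\to\infty}\nu(r)^{1/r}=\rho$, and $1+\sqrt2\le\rho\le3\sqrt3/2$.*

*(b) $\sigma(r)>2^{r-1}$ for all $r\ge157$.*

**Proof.** (a) Fix $k$. For $r\ge2k+1$ put $N:=\lfloor(r-1)/k\rfloor-1$. By (2) and (10), we have $\sigma(r)\ge(\nu(k)+1)^N$. Since $N/r\to1/k$ and $k$ is arbitrary,

$$\liminf_{r\to\infty}\sigma(r)^{1/r}\ge\rho.$$

Corollary 3.2 and (4) now give $\rho\le3\sqrt3/2$. The lower bound on $\rho$ is Theorem 2.2. Finally, Lemma 2.4 and (5) give

$$\sigma(r)\le2\sigma(r)-1\le\nu(r)\le\rho^r,$$

so both limits exist and equal $\rho$.

(b) Take $k=6$ and $N=25$ in (10). Since $(19/16)^5>2.3$ and $2.3^5>64$, Theorem 2.2 yields

$$\sigma(157)\ge76^{25}=2^{150}\,(19/16)^{25}>2^{156}.$$

The assertion for larger $r$ follows from (2). □

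## 4 Application to MPECs

Consider the program

$$\begin{array}{ll}
\text{minimize}&f(z)\\
\text{subject to}&g(z)\le0,\quad h(z)=0,\\
&G(z)\ge0,\quad H(z)\ge0,\quad G(z)^TH(z)=0
\end{array}\tag{14}$$

with continuously differentiable data on $\mathbb R^n$. The numbers of components of $g,h,G,H$ are finite but otherwise unrestricted. At a feasible point $\hat z$, put

$$\begin{aligned}
\alpha&:=\{i\mid G_i(\hat z)=0<H_i(\hat z)\},\\
\beta&:=\{i\mid G_i(\hat z)=0=H_i(\hat z)\},\\
\gamma&:=\{i\mid G_i(\hat z)>0=H_i(\hat z)\}.
\end{aligned}$$

Thus $\beta$ is the biactive set. The linearized cone $\mathcal T^{lin}(\hat z)$ is the solution set of the system

$$\begin{aligned}
\nabla g_i(\hat z)^Td&\le0\quad(g_i(\hat z)=0),&\qquad\nabla h_i(\hat z)^Td&=0\quad(\text{all }i),\\
\nabla G_i(\hat z)^Td&=0\quad(i\in\alpha),&\nabla H_i(\hat z)^Td&=0\quad(i\in\gamma),\\
\nabla G_i(\hat z)^Td&\ge0\quad(i\in\beta),&\nabla H_i(\hat z)^Td&\ge0\quad(i\in\beta).
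\end{aligned}\tag{15}$$

For $i\in\beta$ we abbreviate $a_i(d):=\nabla G_i(\hat z)^Td$ and $b_i(d):=\nabla H_i(\hat z)^Td$. The MPEC-linearized cone is

$$\mathcal T^{lin}_{\rm MPEC}(\hat z):=\{d\in\mathcal T^{lin}(\hat z)\mid a_i(d)b_i(d)=0\ \text{ for all }i\in\beta\}.$$

By [5, Lemma 4.4], the *intersection property* at $\hat z$ is the equality $\mathcal T^{lin}_{\rm MPEC}(\hat z)^\circ=\mathcal T^{lin}(\hat z)^\circ$. The convex hull of a finite union of polyhedral cones is closed. By the bipolar theorem, the intersection property is therefore equivalent to

$$\operatorname{conv}\mathcal T^{lin}_{\rm MPEC}(\hat z)=\mathcal T^{lin}(\hat z).\tag{I}$$

The *Guignard CQ* requires the contingent cone of the feasible set at $\hat z$ to have the same polar as $\mathcal T^{lin}(\hat z)$. It implies (I), see [5, Lemma 4.6].

We now specify which biactive constraints are counted.

**Definition 4.1** *An index $i\in\beta$ is called*

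*(a)* irredundant *if neither of the inequalities $a_i(d)\ge0$ and $b_i(d)\ge0$ is implied by the other relations in (15);*

*(b)* two-sided *if every $d\in\mathcal T^{lin}_{\rm MPEC}(\hat z)$ with $a_i(d)=b_i(d)=0$ is a limit of points of $\mathcal T^{lin}_{\rm MPEC}(\hat z)$ at which $a_i>0$, and also a limit of such points at which $b_i>0$;*

*(c)* essential *if it is irredundant and two-sided.*

Irredundancy means that the constraint is needed in the multiplier rule. For example, $\hat z$ minimizes $f=G_i$, and by Farkas' lemma the inequality $a_i(d)\ge0$ is irredundant exactly if every strong stationarity multiplier for this objective gives positive weight to $G_i$. If two-sidedness fails, then near some point of $\mathcal T^{lin}_{\rm MPEC}(\hat z)$ one of the two functionals vanishes identically on this cone. There the constraint acts as an equation together with an ordinary inequality.

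Let us compare this with the two sufficient conditions for (I) in [5].

*Partial MPEC-LICQ* [5, Definition 4.10] says that none of the functionals $a_i,b_i$, $i\in\beta$, is a linear combination of the other functionals in (15). This forces $|\beta|\le n/2$. It also makes every $i\in\beta$ essential. Indeed, there is a vector $d^0$ with $a_i(d^0)=1$ at which all other functionals vanish. The vector $-d^0$ proves irredundancy, and the points $d+\tau d^0$, $\tau\searrow0$, give the approximation required in Definition 4.1(b). The same argument applies to $b_i$.

*Assumption (A)* of [5] imposes this independence on one of $a_i,b_i$, for each index $i$ such that neither functional vanishes identically on $\mathcal T^{lin}(\hat z)$. Every essential index is of this kind, as Definition 4.1(b) shows for $d=0$. The selected functionals are linearly independent, so (A) admits at most $n$ essential indices.

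The following examples show that a bound in terms of $n$ can dispense with neither (I) nor two-sidedness. Irredundancy is needed as well, since constraints can be repeated.

**Example 4.2** Let $l\ge5$ and $\hat z=0$. For $i=1,\dots,l$ put

$$\ell_i(x,y):=x\cos(2\pi i/l)+y\sin(2\pi i/l).$$

(a) For $n=4$, take

$$G_i(z):=z_4-z_3-\ell_i(z_1,z_2),\qquad H_i(z):=z_4+z_3-\ell_i(z_1,z_2).$$

These functions define the $2l$ facets of the cone over a bipyramid, so all indices are irredundant. Complementarity requires $\ell_i(z_1,z_2)=z_4-|z_3|$ for all $i$. Hence $\mathcal T^{lin}_{\rm MPEC}(0)$ consists of the two rays through $(0,0,\pm1,1)$. All $G_i$ are positive on one ray and all $H_i$ on the other. Thus all $l$ indices are essential, but (I) fails.

(b) For $n=6$, take

$$G_i(z):=z_3-\ell_i(z_1,z_2),\qquad H_i(z):=z_6-\ell_i(z_4,z_5).$$

Then $\mathcal T^{lin}(0)=K\times K$, where $K$ is the cone over a regular $l$-gon, and all indices are irredundant. A nonzero point of $K$ lies on at most two facets. Since $l\ge5$, this gives

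$$\mathcal T^{lin}_{\rm MPEC}(0)=(K\times\{0\})\cup(\{0\}\times K).$$

Thus (I) holds. No index is two-sided, as can be seen at a nonzero point of $K\times\{0\}$ with $G_i=0$.

We can now prove the upper bound for MPECs.

**Theorem 4.3** *Let $n\ge2$, and let $\hat z$ be a feasible point of (14) at which the intersection property holds. Then at most $\Phi(n-1)/2$ indices in $\beta$ are essential.*

**Proof.** Put $P:=\mathcal T^{lin}(\hat z)$, $L:=\mathcal T^{lin}_{\rm MPEC}(\hat z)$ and $E:=\operatorname{span}P$. We may assume that there is an essential index. We verify the hypotheses of Theorem 3.1 for the restrictions to $E$ of the functionals $a_i,b_i$ with $i$ essential. Hypothesis (a) holds by the definition of $L$.

Let $c$ be a relative interior point of $P$. Each inequality in (15) is either strict at $c$ or holds with equality on all of $E$. By two-sidedness at $d=0$, the inequalities belonging to essential indices are strict at $c$.

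Fix an essential index $i$. By irredundancy, there is a vector $d^-$ with $a_i(d^-)<0$ that satisfies all other relations in (15). Put

$$u:=c-\frac{a_i(c)}{a_i(d^-)}\,d^-.$$

Then $u\in P$ and $a_i(u)=0$. Every other inequality that is strict at $c$ is also strict at $u$.

This has two consequences. First, every other functional belonging to an essential index, including $b_i$, is positive at $u$. It is therefore linearly independent of $a_i$ on $E$. In particular, $\dim E\ge2$. Second, $P$ contains a neighborhood of $u$ in $E\cap\ker a_i$, so that

$$\operatorname{span}(P\cap\ker a_i)=E\cap\ker a_i.\tag{16}$$

By (I), each point of $P\cap\ker a_i$ is a convex combination of points of $L$. Since $a_i\ge0$ on $L$, these points can be taken in $L\cap\ker a_i$.

Now let $S:=\{d\in L\mid b_i(d)>0\}$. Complementarity gives $S\subseteq E\cap\ker a_i$. Two-sidedness shows that $L\cap\ker a_i$ lies in the closure of $S$, and hence in $\operatorname{span}S$. Together with (16), this proves

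$$\operatorname{span}S=E\cap\ker a_i.$$

The same arguments apply with $a_i$ and $b_i$ interchanged. Thus the functionals are pairwise linearly independent and satisfy hypothesis (b). Theorem 3.1 bounds the number of essential indices by $\Phi(\dim E-1)/2\le\Phi(n-1)/2$. □

Conversely, every polytope with complementary facets yields an MPEC that satisfies the Guignard CQ.

**Theorem 4.4** *For every $n\ge2$ there is an MPEC (14) in $n$ variables, with linear constraint functions and $\sigma(n-1)$ complementarity constraints, such that*

*(a) the intersection property and the Guignard CQ hold at the origin;*

*(b) all complementarity constraints are biactive and essential at the origin;*

*(c) no complementarity constraint is biactive at any other feasible point.*

**Proof.** Take a polytope $Q\subseteq\mathbb R^{n-1}$ attaining $\sigma(n-1)$, and let $P\subseteq\mathbb R^n$ be the cone generated by $Q\times\{1\}$. For each facet of $P$, choose one linear function that vanishes on the facet and is positive on the interior of $P$. Use the functions of the complementary pairs as $(G_i,H_i)$. Use the negatives of the remaining functions as the components of $g$. There are no equations $h$.

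At the origin all constraints are active. We have $\mathcal T^{lin}(0)=P$, and the feasible set is the closed cone $\mathcal T^{lin}_{\rm MPEC}(0)$. Every extreme ray of $P$ is feasible by Definition 2.1, so (I) holds. A closed cone is its own contingent cone at the origin, so the Guignard CQ holds as well. This proves (a).

Complementary facets of $Q$ are disjoint, which proves (c).

All inequalities define different facets of the full-dimensional cone $P$, so all indices are irredundant. By (c), two-sidedness only has to be checked at $d=0$. There it follows by approaching the origin along an extreme ray from each of the two facets. This proves (b). □

Let $\kappa(n)$ be the largest number of essential indices at a feasible point satisfying the intersection property, taken over all MPECs in $n$ variables. The answer to our question can now be summarized as follows.

**Corollary 4.5** *For all $n\ge2$,*

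$$\sigma(n-1)\le\kappa(n)\le\tfrac12\Phi(n-1).\tag{17}$$

*In particular:*

*(a) $\kappa(n)\ge\rho^{\,n-o(n)}\ge(1+\sqrt2)^{\,n-o(n)}$ and $\kappa(n)=O\big((3\sqrt3/2)^n/\sqrt n\big)$;*

*(b) $\kappa(n)=2^{n-2}$ for $n=2,3,4$, whereas $\kappa(n)>2^{n-2}$ for all $n\ge158$.*

*The same statements hold if the intersection property is replaced by the Guignard CQ in the definition of $\kappa(n)$.*

**Proof.** Theorems 4.3 and 4.4 give (17) under either condition. Statements (a) and (b) follow from Theorem 3.4 and (2)–(4). □

## 5 Final Remarks

The intersection property bounds the number of essential biactive constraints in terms of the number of variables alone. The bound is exponential, whereas the sufficient conditions of [5] allow only linearly many.

Examples with many biactive constraints are necessarily special. Suppose that every family of at most $n$ gradients in (15) is linearly independent and that $\mathcal T^{lin}_{\rm MPEC}(\hat z)\ne\{0\}$. A nonzero element of this cone is orthogonal to one gradient from every biactive pair, and so $|\beta|\le n-1$.

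Three questions remain open.

1. We have identified the growth rate of $\sigma$ with the constant $\rho$ of bimatrix games, whose value we have not determined. We do not know whether $\kappa$ grows at the same rate.
2. We have made no attempt to optimize the dimension $157$ in Theorem 3.4. It would be interesting to find the first dimension in which the cross-polytope fails to be extremal.
3. The programs of Theorem 4.4 use ordinary inequalities for the unpaired facets. We do not know whether $2^{n-2}$ can be exceeded under the intersection property when every inequality in (15) belongs to an essential biactive index.

## References

[1] N. Alon and G. Kalai, *A simple proof of the upper bound theorem*, European Journal of Combinatorics, 6 (1985), pp. 211–214.

[2] N. Amenta and G. M. Ziegler, *Deformed products and maximal shadows of polytopes*, in Advances in Discrete and Computational Geometry, vol. 223 of Contemporary Mathematics, American Mathematical Society, Providence, 1999, pp. 57–90.

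[3] M. Benko and H. Gfrerer, *On estimating the regular normal cone to constraint systems and stationarity conditions*, Optimization, 66 (2017), pp. 61–92.

[4] D. Bremner and V. Klee, *Inner diagonals of convex polytopes*, Journal of Combinatorial Theory, Series A, 87 (1999), pp. 175–197.

[5] M. L. Flegel, C. Kanzow, and J. V. Outrata, *Optimality conditions for disjunctive programs with application to mathematical programs with equilibrium constraints*, Set-Valued Analysis, 15 (2007), pp. 139–162. Statement numbers refer to Preprint 256, University of Würzburg, October 2004.

[6] J. Gouveia, P. A. Parrilo, and R. R. Thomas, *Theta bodies for polynomial ideals*, SIAM Journal on Optimization, 20 (2010), pp. 2097–2118.

[7] V. Klee and G. J. Minty, *How good is the simplex algorithm?*, in Inequalities III, O. Shisha, ed., Academic Press, New York, 1972, pp. 159–175.

[8] H. Keiding, *On the maximal number of Nash equilibria in an $n\times n$ bimatrix game*, Games and Economic Behavior, 21 (1997), pp. 148–160.

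[9] B. Leroux and L. Rademacher, *Estranged facets and $k$-facets of Gaussian random point sets*, preprint, 2023.

[10] Z.-Q. Luo, J.-S. Pang, and D. Ralph, *Mathematical Programs with Equilibrium Constraints*, Cambridge University Press, Cambridge, 1996.

[11] P. McMullen, *The maximum numbers of faces of a convex polytope*, Mathematika, 17 (1970), pp. 179–184.

[12] P. Mehlitz, *On the linear independence constraint qualification in disjunctive programming*, Optimization, 69 (2020), pp. 2241–2277.

[13] J.-S. Pang and M. Fukushima, *Complementarity constraint qualifications and simplified B-stationarity conditions for mathematical programs with equilibrium constraints*, Computational Optimization and Applications, 13 (1999), pp. 111–136.

[14] F. Santos, *A counterexample to the Hirsch conjecture*, Annals of Mathematics, 176 (2012), pp. 383–412.

[15] H. Scheel and S. Scholtes, *Mathematical programs with complementarity constraints: Stationarity, optimality, and sensitivity*, Mathematics of Operations Research, 25 (2000), pp. 1–22.

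[16] R. Seidel, *The upper bound theorem for polytopes: An easy proof of its asymptotic version*, Computational Geometry, 5 (1995), pp. 115–116.

[17] B. von Stengel, *New maximal numbers of equilibria in bimatrix games*, Discrete & Computational Geometry, 21 (1999), pp. 557–568.
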